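# A short algebraic proof for linear programming with variable matrix entries

Claude

*Autonomous unpublished manuscript*

**Abstract:** If the variables are nonnegative and the entries of $A$ vary independently between those of $A^-$ and $A^+$, the constraint $Ax=b$ can be replaced by $A^-x\le b\le A^+x$. We prove this theorem in a few lines, using only the order rules and at most one division per row. The proof streamlines the known ones, but it builds the classical matrix and is not essentially different from them. We also shorten the proof of the related duality theorem, which holds when at least one of the two problems is feasible.

**Keywords:** linear programming, variable data, interval matrix, Oettli–Prager theorem.

## 1. INTRODUCTION

In a blending model the coefficients of a recipe may be chosen, within limits, together with the quantities to be produced. The constraints are then bilinear. The main result of Serafini [9] is that, for nonnegative variables and independently varying coefficients, the coefficients can be eliminated in favour of linear inequalities and recovered afterwards.

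This result is also the nonnegative case of the theorem of Oettli and Prager [6], and we know of three ways to prove it. In [9] one applies a continuity argument on a segment for each row and then assembles the rows. In interval analysis one writes down a matrix in terms of midpoints, radii and signs; see [7] and [3, Proposition 4]. Finally, one may first establish that the products $Ax$ fill a box, by interval arithmetic [4] or by convexity [10].

Here we move the lower bound to the origin, after which the nontrivial inclusion reduces to the identity $D(\Delta x)=(D\Delta)x$ for a diagonal matrix $D$. The proof needs no continuity, no midpoints or absolute values, and no lemma on sums of intervals or images of convex sets. It quotes no earlier result. The factorization through a diagonal matrix is a standard device for vector lattices [1].

The gain is one of economy only. The matrix we obtain lies on the segments of [9] and is the one given by the midpoint formula when $x\ge 0$. We therefore fall short of a proof that is simpler in its underlying idea than the simplest known ones. We do show that two features of the construction, a case distinction and one parameter per row, cannot in general be removed.

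Section 2 contains the theorem and its proof. Section 3 discusses the resulting formula for the matrix, Section 4 applies it to an example, and Section 5 treats duality.

## 2. PROBLEM STATEMENT

The data are real $m\times n$ matrices $A^-\le A^+$, a column vector $b\in\mathbb R^m$, a row vector $c\in\mathbb R^n$ and a set $P\subset\mathbb R^n$, which may be discrete. All inequalities are read entry by entry. Put

$$\mathbf A:=\{A: A^-\le A\le A^+\},\qquad \Delta:=A^+-A^-\ge 0 .$$

The problem is to minimize $cx$ over

$$X:=\{x\in P:\ Ax=b\ \text{ for some } A\in\mathbf A\},$$

and we compare this set with

$$\bar X:=\{x\in P:\ A^-x\le b\le A^+x\}.$$

**Theorem 1** ([6], [9]): *If $P\subset\mathbb R^n_+$, then $X=\bar X$.*

**Proof:** Fix $x\in P$ and put $r:=b-A^-x$. With $A=A^-+E$, the claim reads

$$r=Ex\ \text{ for some } 0\le E\le\Delta\qquad\Longleftrightarrow\qquad 0\le r\le\Delta x .$$

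From left to right, multiply $0\le E\le\Delta$ by $x\ge0$. From right to left, each $r_i$ is a fraction $d_i\in[0,1]$ of $(\Delta x)_i$, with $d_i:=0$ when both vanish. Thus $r=D\Delta x$ for $D:=\operatorname{diag}(d)$, and $E:=D\Delta$ will do. ■

Nothing has been assumed about $P$ except nonnegativity, and the proof is valid over any ordered field.

Any other orthant is reduced to this one by a change of signs. Let $S$ be diagonal with diagonal entries $\pm1$ and such that $Sx\ge0$ on $P$. Then $Ax=(AS)(Sx)$, and $AS$ ranges over all matrices between the entrywise minimum and maximum of $A^-S$ and $A^+S$. So Theorem 1 applies to $Sx$ with these bounds.

## 3. COMPUTING THE MATRIX ENTRIES

Let $P\subset\mathbb R^n_+$ and let $\hat x$ minimize $cx$ over $\bar X$. The proof supplies a matrix $\hat A\in\mathbf A$ with $\hat A\hat x=b$ in $O(mn)$ arithmetic operations:

$$\hat A=A^-+\operatorname{diag}(d)\,\Delta,\qquad
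d_i=\begin{cases}\dfrac{(b-A^-\hat x)_i}{(\Delta\hat x)_i}&\text{if }(\Delta\hat x)_i>0,\\[2mm] 0&\text{otherwise.}\end{cases}\tag{1}$$

The substitution $u_i=1-2d_i$ turns (1) into the midpoint formula of [3, Proposition 4]. If the entries should also be close to preferred values, one can instead solve a quadratic knapsack problem for each row [2], as proposed in [9].

One may hope for a formula without the case distinction in (1), or with fewer parameters. The next result limits both possibilities. Let

$$K:=\{(x,b):\ x\ge0,\ A^-x\le b\le A^+x\}.$$

**Theorem 2:** *(i) If $A^-\ne A^+$, there is no continuous map $F:K\to\mathbf A$ with $F(x,b)\,x=b$ throughout $K$.*

*(ii) Fix $x\ge0$ such that all components of $\Delta x$ are positive. If an affine space of matrices contains a solution $A$ of $Ax=b$ for every $b$ with $(x,b)\in K$, then its dimension is at least $m$.*

**Proof:** (i) Suppose that $A^-$ and $A^+$ differ in column $j$, and take $x=\varepsilon e_j$, with $e_j$ the $j$-th unit vector and $\varepsilon>0$. The pairs $(x,A^-x)$ and $(x,A^+x)$ lie in $K$. At the first pair column $j$ of $F$ must be that of $A^-$, and at the second it must be that of $A^+$. Both pairs tend to $(0,0)\in K$ as $\varepsilon\to0$, so $F$ is discontinuous there.

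(ii) The image of the affine space under the linear map $A\mapsto Ax$ contains the $m$-dimensional box with opposite corners $A^-x$ and $A^+x$. ■

In particular, if $A^-\neq A^+$, no rational expression in $(x,b)$ whose denominators never vanish on $K$ can replace (1). Theorem 2 concerns formulas for the matrix; it is not a lower bound on the length of proofs.

## 4. AN EXAMPLE

We take the multiknapsack instance of [9, Section 4] in our notation. The bounds are

$$A^-=\begin{pmatrix}6&5&8&5&3\\5&9&12&8&10\end{pmatrix},\qquad
A^+=\begin{pmatrix}8&9&9&7&4\\8&12&15&8&10\end{pmatrix},$$

and the solution reported there selects the items $\hat x=(1,0,1,1,0)^T$ with loads $b=(20,30)^T$. Then $r=(1,5)^T$ and $\Delta\hat x=(5,6)^T$, so $d=(1/5,\,5/6)$ and

$$\hat A=\begin{pmatrix}6.4&5.8&8.2&5.4&3.2\\7.5&11.5&14.5&8&10\end{pmatrix}.$$

Indeed $6.4+8.2+5.4=20$ and $7.5+14.5+8=30$.

## 5. DUALITY ANALYSIS

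Now let $P=\mathbb R^n_+$. For row vectors $y\in\mathbb R^m$ define

$$Y:=\{y:\ yA\le c\ \text{ for all } A\in\mathbf A\},\qquad
\hat v:=\inf_{x\in X}cx,\qquad \hat d:=\sup_{y\in Y}yb,$$

with $\inf\emptyset=+\infty$ and $\sup\emptyset=-\infty$.

The equality $\hat v=\hat d$ is Theorem 3 of [9]. It tacitly requires one of the two problems to be feasible: for $m=n=1$, $A^-=A^+=0$, $b=1$ and $c=-1$, both $X$ and $Y$ are empty. The exact condition is due to Novotná, Hladík and Masařík [5, Theorem 9 of the arXiv version].

The proofs in [9] and [5] identify $Y$ with a projection of the dual polyhedron of the linear program over $\bar X$. We use only the easy inclusion, inequality (2) below, and replace the other one by weak duality.

We need ordinary linear programming duality [8, Chapter 7] for the problem $\min\{cx: Mx\ge h,\ x\ge0\}$, in the following form.

- If its value is finite, some $u\ge0$ satisfies $uM\le c$ and has $uh$ equal to that value.
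- If it is infeasible, some $u\ge0$ satisfies $uM\le0$ and $uh>0$.

By Theorem 1, $\hat v$ is the value of this problem for

$$M=\begin{pmatrix}A^+\\-A^-\end{pmatrix},\qquad h=\begin{pmatrix}b\\-b\end{pmatrix}.$$

**Theorem 3** ([9], [5]): *If $X$ or $Y$ is nonempty, then $\hat v=\hat d$.*

**Proof:** If $x\ge0$, $Ax=b$ with $A\in\mathbf A$, and $y\in Y$, then $yb=yAx\le cx$. Hence $\hat d\le\hat v$, which settles the case $\hat v=-\infty$.

For $u=(p,q)\ge0$ put $z:=p-q$. Then $zb=uh$ and

$$zA\le pA^+-qA^-=uM\qquad\text{for all } A\in\mathbf A.\tag{2}$$

If $\hat v$ is finite, duality and (2) give $z\in Y$ with $zb=\hat v$, so $\hat d=\hat v$.

If $\hat v=+\infty$, they give $z$ with $zb>0$ and $zA\le0$ for all $A\in\mathbf A$. In this case $X$ is empty, so there is some $y\in Y$. Then $y+tz\in Y$ for all $t\ge0$, and $\hat d=+\infty$. ■
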